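# An asymptotic formula for the place-cell repertoire with three or more grid modules of comparable periods

Claude

*Autonomous unpublished manuscript*

**Abstract** How many field arrangements can a place cell realize when it reads more than two grid modules? In the perceptron model of Yim et al. (2021), this *repertoire* is the number of linearly separable dichotomies of the vertices of a product of simplices. Those authors determined it for two modules. We derive an asymptotic formula, with explicit constants and relative error tending to zero, for every fixed number $M\ge3$ of modules whose periods tend to infinity with bounded ratios. The count covers all combinations of phases, so it equals the number of spatial arrangements when the periods are pairwise coprime. For three modules of equal size $\lambda$, it is asymptotic to $Cg^{3\lambda}\lambda^{6\lambda-13/2}$, with $g\approx0.841$ and $C\approx0.00386$. This is exponentially smaller than the count for inputs in general position.

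## Introduction

Grid cells fire periodically in space and fall into a few modules, each with its own period. *Yim et al., 2021* modeled a place cell as a perceptron reading these modules, and showed that its inputs are the vertices of a product of simplices. Their main counting theorem treats two modules, for which the repertoire is a poly-Bernoulli number. The asymptotics of these numbers are known whenever the two periods have bounded ratio (*Khera et al., 2021*). The two-module proof matches field arrangements with Young diagrams. With three or more modules some diagrams are not realizable, and the method gives only an upper bound, together with exact counts for at most four fields.

The opposite extreme, with many modules of period two, is the problem of counting Boolean threshold functions. After the estimates of *Zuev, 1989* and *Kahn et al., 1995*, it was proved by *Xie, 2026* that their number is asymptotic to the general-position bound of *Cover, 1965*. These results use the fact that random vertices of a cube are typically independent and span few other vertices. The patterns of a few large modules behave differently. A random set of nearly as many patterns as there are cells leaves a positive fraction of the cells unused, and so is far from independent. We know of no earlier asymptotic formula in this regime.

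Here we obtain one for any fixed number $M\ge3$ of modules with large periods of bounded ratio. We count the bases that can be formed from the patterns, and then show that the repertoire is asymptotically an explicit multiple of this number. The proofs are in Appendices 1–3.

## Modeling framework

### Perceptrons on a modular code

Module $i$ has $\lambda_i$ cells, $1\le i\le M$. A *pattern* is a choice of one cell in each module, identified with its $\{0,1\}$ indicator vector. There are $\Lambda=\prod_i\lambda_i$ patterns, and they span a real vector space of dimension $R=\sum_i\lambda_i-M+1$ (*Yim et al., 2021*, Proposition 1). A *basis* is a set of $R$ linearly independent patterns. We write $\mathcal B$ for the number of bases.

A perceptron fires on the patterns $x$ for which $w\cdot x$ exceeds a threshold. The repertoire $\mathcal N$ is the number of sets of patterns obtained in this way. Every pattern has $M$ active cells, so the threshold can be absorbed into $w$. Hence $\mathcal N$ is the number of regions cut out by the hyperplanes $w\cdot x=0$, and Cover's bound reads

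$$\mathcal N\le2\sum_{r<R}\binom{\Lambda-1}{r}.\tag{1}$$

For pairwise coprime periods, each pattern occurs once over the full range of the grid code, and $\mathcal N$ counts the realizable field arrangements over that range. For other periods, it counts dichotomies of the modular-one-hot code.

## Results

### The repertoire for comparable periods

The formula depends on the periods through one implicit quantity. Let $\nu>0$ solve

$$\sum_{i=1}^M\Big(\frac1{\xi_i}-\frac1{e^{\xi_i}-1}\Big)=1,\qquad\xi_i=\frac\nu{\lambda_i}.\tag{2}$$

Each summand decreases from $1/2$ to $0$ as $\nu$ increases, so the solution exists and is unique for $M\ge3$. Put

$$\rho_i=\frac{\xi_i}{e^{\xi_i}-1},\qquad\tau=\sum_i\Big(\frac{1-\rho_i^2}{\xi_i}-\rho_i\Big),\qquad\zeta_i=\frac1{\lambda_i}\sum_{i'\ne i}\rho_{i'}\lambda_{i'}.$$

Let $T$ be the $M\times M$ matrix with zero diagonal and $T_{ii'}=\rho_{i'}$ for $i\ne i'$. For $M\ge4$ set $\Gamma=1$. For $M=3$ set

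$$\Gamma=\exp\Big(-\sum_{i=1}^3\frac{\lambda_i^3}{2\Lambda}\Big[(\xi_i+\zeta_i-1)(\xi_i+2\rho_i)+\rho_i^2+\rho_ie^{-\zeta_i}\Big]\Big).\tag{3}$$

**Theorem 1.** *Fix $M\ge3$ and $\kappa\ge1$. As $\lambda=\min_i\lambda_i\to\infty$, uniformly over integer periods with $\max_i\lambda_i\le\kappa\lambda$,*

$$\mathcal N=(1+o(1))\,2\Gamma\,\frac{\det(1-T)^{3/4}\det(1+T)^{1/4}}{\sqrt{2\pi\nu\tau}}\Big(\frac\nu\Lambda\Big)^{M}e^{-(M-1)\nu}\prod_{i=1}^M\Big(\frac\Lambda{\rho_i\lambda_i}\Big)^{\lambda_i}.\tag{4}$$

*Under the same assumptions, $\mathcal N=(1+o(1))\,2\Gamma\nu\mathcal B/\Lambda$.*

### Comparison with inputs in general position

When all periods equal $\lambda$, the $\xi_i$ and $\rho_i$ have common values $\xi$ and $\rho$ that depend only on $M$. Then (4) becomes

$$\mathcal N\sim C_M\,g_M^{M\lambda}\,\lambda^{M(M-1)(\lambda-1)-1/2},\qquad g_M=\frac{e^{-(M-1)(1-\rho)}}\rho,$$

where

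$$C_M=\frac{2\Gamma\xi^M}{\sqrt{2\pi\xi}}\Big[\big(1-(M-1)^2\rho^2\big)(1-\rho)^{M-1}(1+\rho)^{3(M-1)}\Big]^{1/4}.$$

The bound (1) has the same asymptotic form, with $e/M$ in place of $g_M$ and a different constant (**Table 1**). For three modules, the fraction of this bound that is attained decays by a factor of about $0.80$ for each unit of period.

**Table 1.** Constants for equal periods, rounded.

| $M$ | $\xi$ | $\rho$ | $g_M$ | $e/M$ | $C_M$ |
|---|---|---|---|---|---|
| 3 | 2.149 | 0.284 | 0.841 | 0.906 | 0.00386 |
| 4 | 3.594 | 0.102 | 0.665 | 0.680 | 78.6 |
| 5 | 4.801 | 0.040 | 0.540 | 0.544 | 996 |

### Origin of the factors

Take a basis and repeatedly remove a pattern that is the only one using some cell. Typically this leaves a *core* of about $\nu$ patterns, which avoids a fraction $\rho_i$ of module $i$. Counting cores and the ways to reattach the removed patterns gives the exponential part of (4). Certain short cycles must be excluded, which contributes to the determinant factors.

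Deleting one core pattern from a typical basis leaves a set that spans very few additional patterns. For $M\ge4$, each such set accounts asymptotically for two dichotomies, giving $2\nu\mathcal B/\Lambda$ in all. For $M=3$, a bounded number of pairs of patterns differ in a single module. These pairs create parallelograms in the span and reduce the count by the factor $\Gamma$.

## Discussion

### Summary of mathematical results

Theorem 1 extends the asymptotic count of *Yim et al., 2021* from two modules to every fixed number of modules with comparable periods. We prove no rate of convergence and make no claim of accuracy for small periods. The theorem does not cover a growing number of modules, unbounded period ratios, or a prescribed number of fields.

### Relation to earlier methods

The link between threshold functions and spans of random vectors comes from the work on the cube cited above. Counting dependencies modulo two on a core is the method of *Dubois and Mandler, 2002* and *Pittel and Sorkin, 2016*. Proposition 6 is a version of the inequality they need, proved here for non-integer mean degrees. The use of high-degree vertices to settle the real rank, and the role of cycles of degree-two vertices, follow *Ferber et al., 2023* and *Glasgow et al., 2023*. Proposition 9 is a weighted form of the standard deduction of Beck's theorem (*Beck, 1983*) from the Szemerédi–Trotter theorem. Atypical bases are excluded using the spectral gap of *Anari et al., 2019*.

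## Appendix 1

### The geometry of sparse sets of patterns

This Appendix builds a random model for a basis. We first count the configurations of the model, then establish their typical properties, and finally count their short cycles.

Throughout the Appendices, $c,C>0$ denote constants depending only on $M$ and $\kappa$. The constant $\varepsilon>0$ is small enough for Propositions 3 and 5. "With high probability" means with probability $1-o(1)$. By compactness, we may assume that the ratios of the periods converge. Then $\nu\asymp\lambda$, and all $\xi_i$ and $\rho_i$ converge to positive limits.

#### Parameters

Let $\Delta_i$ be a Poisson variable of parameter $\xi_i$ conditioned to be positive, so that $\mathbb P(\Delta_i=1)=\rho_i$. Put $\chi_i=\mathbf 1\{\Delta_i\ge2\}$ and $W_i=\chi_i\Delta_i$. Direct computation gives

$$\mathbb E\chi_i=1-\rho_i,\qquad\mathbb EW_i=\xi_i,\qquad\operatorname{Cov}(\chi_i,W_i)=\xi_i\rho_i,\qquad\operatorname{Var}W_i=\xi_i(1+\rho_i).$$

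Write $k_i+1=\xi_i/(1-\rho_i)$ for the mean of $\Delta_i$ given $\Delta_i\ge2$. Then $k_i>1$, and (2) says that $\sum_i1/(k_i+1)=1$, or equivalently $\sum_i(1-\rho_i)\lambda_i=\nu$. Define

$$\beta_i=\frac1{k_i+1}-\frac{\rho_i}{1+\rho_i},\qquad\beta=\sum_i\beta_i=1-\sum_i\frac{\rho_i}{1+\rho_i}.$$

The residual variance of $\chi_i$ after linear regression on $W_i$ is $\xi_i\rho_i\beta_i$. It is positive, because the values $(0,0),(1,2),(1,3)$ of $(\chi_i,W_i)$ are not collinear. Thus $\beta_i>0$, which is equivalent to

$$k_i\rho_i<1.\tag{5}$$

Also $\tau=\sum_i(1+\rho_i)\beta_i>\beta$ and $\det(1-T)=\beta\prod_i(1+\rho_i)$. Applying $T$ to the positive vector with entries $1/(1+\rho_i)$ lowers every entry by $\beta$. Hence $T$ has spectral radius less than one.

#### Counting configurations

**Definition 1.** Let $0\le J\le\lceil\log^2\lambda\rceil$. A *configuration of deficit $J$* consists of:

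1. a set $S$ of *core cells*, with $s_i$ cells in module $i$, lying in the *window* $|s_i-(1-\rho_i)\lambda_i|\le\lambda^{0.6}$;
2. an ordered list $K$ of $m=|S|-M+1-J$ *core patterns*, contained in $S$ and covering each cell of $S$ at least twice;
3. for each cell $v\notin S$, a pattern $e_v$ containing $v$, said to be *owned* by $v$.

A configuration has $R-J$ patterns, possibly with repetitions. The *core degree* $d_v$ is the number of members of $K$ containing $v$. We draw an arrow from each $v\notin S$ to the other cells of $e_v$, and call the configuration *acyclic* if there is no directed cycle. A cell is regarded as reachable from itself.

Give each configuration weight $1/m!$, and let $Z_J$ be the total weight. Random configurations are drawn in proportion to weight. Given $S$ and the core degrees, the modules of $K$ are independent. In each module, the $m$ *slots* ($d_v$ at each cell $v$) are matched uniformly to the $m$ core patterns. The owned patterns are independent and uniform, subject to containing their owners.

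**Proposition 1.** *Uniformly in $J$,*

$$Z_J\sim\frac{(\nu/\Lambda)^{J+M-1}e^{-(M-1)\nu}}{\sqrt{2\pi\nu\tau\det(1-T)}}\prod_i\Big(\frac\Lambda{\rho_i\lambda_i}\Big)^{\lambda_i}.$$

*With probability $1-O(\lambda^{-2})$, the set $S$ lies in the inner window, defined by replacing $\lambda^{0.6}$ with $\lambda^{0.6}/2$.*

*Proof.* Let $p_i(s,m)$ be the probability that $\lambda_i$ independent copies of $(\chi_i,W_i)$ sum to $(s,m)$. The number of ways to choose the core cells of module $i$ and their incidences with $K$ is

$$\binom{\lambda_i}{s_i}m!\,[z^m](e^z-1-z)^{s_i}=m!\,\rho_i^{-\lambda_i}\xi_i^{s_i-m}p_i(s_i,m).$$

There are $\prod_i(\Lambda/\lambda_i)^{\lambda_i-s_i}$ choices of owned patterns. Therefore

$$Z_J=\Big(\frac\nu\Lambda\Big)^{J+M-1}\prod_i\Big(\frac\Lambda{\rho_i\lambda_i}\Big)^{\lambda_i}\sum_{s_1,\dots,s_M}\Big(\frac{m!}{\nu^m}\Big)^{M-1}\prod_ip_i(s_i,m).\tag{6}$$

Put $\mu=m-\nu=O(\lambda^{0.6})$. Stirling's formula gives $m!/\nu^m\sim\sqrt{2\pi\nu}\,e^{-\nu+\mu^2/(2\nu)}$.

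We use the local limit theorem of *Richter, 1958*. For sums of $n$ independent copies of a vector with exponential moments and minimal lattice $\mathbb Z^2$, point probabilities at distance $o(n^{2/3})$ from the mean are asymptotic to the Gaussian density. The estimate is uniform over our compact family of laws. Thus $p_i(s_i,m)$ is asymptotic to a product of two normal densities:

- one for $\mu$, with mean $0$ and variance $\nu(1+\rho_i)$;
- one for $s_i-(1-\rho_i)\lambda_i$, with mean $\mu\rho_i/(1+\rho_i)$ and variance $\nu\rho_i\beta_i$.

For fixed $\mu$, the deviations $s_i-(1-\rho_i)\lambda_i$ sum to $\mu+O(\log^2\lambda)$, and this shift changes the densities by a factor $1+o(1)$. Convolving the densities of the second kind gives a centered normal density of variance $\nu(\tau-\beta)$, evaluated at $\beta\mu$. The total coefficient of $-\mu^2/(2\nu)$ in the exponent is then

$$\sum_i\frac1{1+\rho_i}-(M-1)+\frac{\beta^2}{\tau-\beta}=\frac{\beta\tau}{\tau-\beta}>0.$$

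So the sum in (6) is asymptotically a Riemann sum for a convergent Gaussian integral of width $O(\sqrt\lambda)$. Its value is

$$(1+o(1))\,e^{-(M-1)\nu}\Big(2\pi\nu\,\tau\beta\prod_i(1+\rho_i)\Big)^{-1/2}.$$

This proves the formula. The Gaussian tail gives the second claim. ∎

#### Typical configurations

To *peel* a list of patterns is to delete repeatedly a pattern containing a cell that is covered exactly once. The list that remains is its *2-core*. For each $S$, fix a division of the core cells of module 1 into pairs, leaving out at most one cell. Set $t=\lfloor\log\log\lambda\rfloor$.

**Proposition 2.** *With probability $1-O(\lambda^{-2})$:*

*(a) all core degrees are at most $\log\lambda$, and for every $d\ge2$ the number of cells of core degree $d$ in module $i$ is within $\lambda^{0.7}$ of $\lambda_i\mathbb P(\Delta_i=d)$;*

*(b) at least $\log^2\lambda$ of the pairs have total core degree $t$;*

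*(c) at most $\log^2\lambda$ cells are reachable by arrows from any one cell;*

*(d) deleting any one member of $K$ and then peeling $K$ removes at most $\log^2\lambda$ patterns.*

*Proof.* Given $S$, the core degrees in module $i$ are independent Poisson variables, each conditioned to be at least two, and further conditioned to sum to $m$. Their common parameter may be chosen freely. Choose it as $\xi_i+O(\lambda^{-0.4})$ so that the expected sum is $m$. The last conditioning then has probability at least $c\lambda^{-1/2}$. Before this conditioning, a degree exceeds $\log\lambda$ with superpolynomially small probability, and a pair has total degree $t$ with probability $\lambda^{-o(1)}$. Chernoff bounds give (a) and (b).

For (c), follow the arrows one at a time. An arrow into module $i$ lands outside $S$ with probability $\rho_i+o(1)$.

For (d), fix degrees satisfying (a), and reveal the cells of each pattern when it is deleted. A further deletion is triggered only when a revealed cell had remaining degree two. By (a), a fraction $\rho_i+o(1)$ of the slots of module $i$ belong to cells of degree two. During the first $\log^3\lambda$ steps, the conditional probability of a trigger in module $i$ is therefore at most $\rho_i+o(1)$.

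After their first generation, both explorations are dominated during these steps by a multitype branching process with bounded offspring and mean matrix $T+o(1)$. This process is subcritical, so its total size has an exponential tail. A union bound over the starting points proves (c) and (d). ∎

A *ring* of length $\ell\ge2$ is a cycle alternating between $\ell$ distinct members of $K$ and $\ell$ distinct cells of core degree two, each cell belonging to its two neighbors.

**Proposition 3.** *With high probability, the following holds for every set $U$ of at most $\varepsilon\lambda$ core cells that meets no core pattern exactly once. All cells of $U$ have core degree two, and each core pattern meets $U$ in zero or two cells. In particular, $U$ decomposes into rings.*

*Proof.* Fix degrees satisfying (a). Let $D_i$ be the total degree of $U$ in module $i$, and let $D=\sum_iD_i$. By Cauchy–Schwarz, $D\le C\sqrt\varepsilon\,\lambda$. The expected number of such sets with given $D_1,\dots,D_M$ is at most

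$$\prod_i\bigg[\binom m{D_i}^{-1}[y_i^{D_i}]\prod_{v}(1+y_i^{d_v})\bigg]\cdot[z_1^{D_1}\cdots z_M^{D_M}]\Big(\prod_i(1+z_i)-\sum_iz_i\Big)^m,$$

where $v$ runs over the core cells of module $i$. Bound the coefficients by evaluating at $y_i^2=D_i/(\rho_im)$ and $z_i^2=D_i/(k_im)$.

Since $\sum_i1/(k_i+1)=1$, Cauchy–Schwarz gives $2\sum_{i<i'}z_iz_{i'}\le\sum_ik_iz_i^2$. Also, module $i$ has $(\rho_i/2+o(1))m$ cells of degree two. Hence the product of the polynomials in $y$, and the polynomial in $z$, are each at most $e^{(1/2+\eta)D}$. Here $\eta$ can be made arbitrarily small by the choice of $\varepsilon$. Using $\binom m{D_i}^{-1}\le D_i!/(m-D_i)^{D_i}$, we obtain the bound

$$CD^Me^{3\eta D}\prod_i(k_i\rho_i)^{D_i/2}\le Ce^{-cD},$$

by (5). Sets with $D\ge D_0$ therefore occur with probability $O(e^{-cD_0})$.

For bounded $D$, the expected number of such sets with $u$ cells meeting $b$ patterns is $O(\lambda^{u+b-D})$. Both $u$ and $b$ are at most $D/2$, so this tends to zero unless $u=b=D/2$. That equality is the stated conclusion. Let $D_0\to\infty$. ∎

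#### Short cycles

Call a configuration *admissible* if it is acyclic and has no ring of even length.

For $M=3$, a *twin* in a list of patterns is a pair of patterns agreeing in exactly two modules. Their two cells in the remaining module are its *tips*. If $r$ other patterns of the list contain a tip, then these $r+2$ patterns form its *cluster*. Define

$$\Psi=\prod_{\text{twins}}2\int_{1/2}^1\theta^{r}\,d\theta.$$

For $M\ge4$, put $\Psi=1$.

**Proposition 4.** *Let $p_*=\det(1-T)\det(1-T^2)^{1/4}$. Uniformly in $J$,*

$$\mathbb P(\text{admissible})=p_*+o(1),\qquad\mathbb E[\Psi;\text{admissible}]=p_*\Gamma+o(1).$$

*For $M=3$, the total size of the clusters is bounded in probability, and with high probability no two clusters share a cell.*

*Proof.* Fix $S$ and degrees satisfying Proposition 2(a). Module $i$ has $(\rho_i+O(\lambda^{-0.3}))\lambda_i$ cells outside $S$, and $(\rho_i+O(\lambda^{-0.3}))m$ slots at cells of degree two. For $2\le\ell\le\log^2\lambda$, the expected numbers of directed cycles and of rings of length $\ell$ are therefore asymptotic to

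$$\operatorname{tr}(T^\ell)/\ell\qquad\text{and}\qquad\operatorname{tr}(T^\ell)/(2\ell).$$

These means decay geometrically. Longer cycles and rings are excluded by Proposition 2(c,d).

Directed cycles, rings and twins are all cycles in the incidence graph of cells and patterns. All moments of the degrees are bounded. Hence the expected number of connected subgraphs of any fixed size with two or more cycles is $O(1/\lambda)$. Overlapping copies are thus negligible in the joint factorial moments, while disjoint copies contribute asymptotically the product of the means. The same holds when twins are classified by their value of $r$. By the method of moments, as in *Bollobás, 1980*, the counts of distinct types converge to independent Poisson variables. So the probability of admissibility is

$$\exp\Big(-\sum_\ell\frac{\operatorname{tr}T^\ell}\ell-\sum_{\ell\text{ even}}\frac{\operatorname{tr}T^\ell}{2\ell}\Big)+o(1)=p_*+o(1).$$

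Now let $M=3$. Consider twins with tips in module $i$ that form neither a ring nor a directed cycle of length two. Drop the index $i$, and put $h=\lambda_i^3/\Lambda$.

The number of other patterns sending an arrow to a tip has limiting generating function $Q(\theta)=e^{\zeta(\theta-1)}$. If the tip owns its twin pattern, no further patterns contain it. Otherwise the further patterns have generating function $A(\theta)=(e^{\xi\theta}-1)/(e^\xi-1)$, that of $\Delta_i$. Indeed, the tip of a core pattern has size-biased core degree, from which one is subtracted. The tip of a pattern owned by a shared cell is uniform, and lies either in its own pattern or in its core patterns.

Let $i',i''$ be the other two modules. The limiting means are as follows.

| Type of twin | Mean number | Generating function of $r$ |
|---|---|---|
| Both in $K$ | $\frac12[(\xi_{i'}+\rho_{i'})(\xi_{i''}+\rho_{i''})-\rho_{i'}\rho_{i''}]=\frac h2\xi(\xi+\zeta)$ | $A^2Q^2$ |
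| One in $K$, one owned by its tip | $h\xi\rho$ | $AQ^2$ |
| One owned by a shared cell, one by its tip | $h\zeta\rho$ | $AQ^2$ |
| Both owned by their tips | $\frac h2\rho^2$ | $Q^2$ |

The first row uses $\sum_vd_v(d_v-1)\sim\nu(\xi_{i'}+\rho_{i'})$ in module $i'$, and subtracts the rings. Multiplying across the rows and adding gives

$$P_i(\theta)=\frac{h\rho^2}{2\xi}\big[(\xi+\zeta)e^{2\xi\theta}-\zeta\big]e^{2\zeta(\theta-1)}.$$

Consequently,

$$P_i(1)=\frac h2\big[(\xi+\zeta)(\xi+2\rho)+\rho^2\big],\qquad2\int_{1/2}^1P_i(\theta)\,d\theta=\frac h2\big[\xi+2\rho-\rho e^{-\zeta}\big].$$

The expected total size of the clusters is bounded, so large values of $r$ are negligible. By the Poisson limit, the conditional mean of $\Psi$ is

$$\exp\Big(-\sum_i\Big[P_i(1)-2\int_{1/2}^1P_i\Big]\Big)+o(1)=\Gamma+o(1).$$

Finally, two clusters sharing a cell would give a connected subgraph of bounded size with two cycles. ∎

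## Appendix 2

### Linear dependencies among patterns

This Appendix completes a random configuration to a basis. We first bound small dependencies and then large dependencies modulo two. Next we prove independence over the reals. Finally, we show that one step before completion the span contains few additional patterns.

From now on, $J=\lceil\log^2\lambda\rceil$ unless another deficit is specified. Let $G_J$ be the list of patterns of a random configuration of deficit $J$. Draw independent uniform patterns $x_{J-1},\dots,x_0$, and obtain $G_j$ by appending $x_j$ to $G_{j+1}$. Thus $G_j$ has $R-j$ members.

Let $\mathcal G$ be the event that the configuration is admissible, lies in the inner window, and satisfies the conclusions of Propositions 2 and 3. This event is independent of the $x_j$, and $\mathbb P(\mathcal G)=p_*+o(1)$.

For $0\le q\le\log^2\lambda$, form $G_j^q$ from $G_j$ by merging the two cells in each of the first $q$ pairs of total core degree $t$. A nonempty sublist is *closed* if it covers no cell exactly once. It is *small* if it has at most $\varepsilon\lambda$ members. The support of a linear dependency, over any field, is closed.

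#### Small dependencies

**Proposition 5.** *Condition on $S$ and on degrees satisfying Proposition 2(a,b). The probability that $G_j^q$ has a small closed sublist is $O(1/\lambda)$. For $j<J$ and fixed $\ell_0\ge2$, the probability that it has one containing $x_j$ and having at least $\ell_0$ members is $O(\lambda^{\ell_0-1-M\ell_0/2})$.*

*Proof.* Fix $\ell\le\varepsilon\lambda$ positions of the list. If they form a closed sublist, then in each module they can be divided into blocks of size two or three on which the cell is constant.

Core positions take prescribed cells with probability at most $\prod2d_v/m$, and $\sum_vd_v^3=O(\lambda)$ after merging. Every other position takes a prescribed cell with probability at most $2/\lambda$, except in the module of its owner. Owners are distinct and lie outside $S$. It follows that a division into $b$ blocks is realized with probability at most $(C/\lambda)^{\ell-b}$.

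There are at most $2^\ell\ell^{\ell-b}$ such divisions, and $b\le\ell/2$. Since the modules are independent, the positions are closed with probability at most $(C\ell/\lambda)^{M\ell/2}$. Multiply by $\binom R\ell$, or by $\binom R{\ell-1}$ for the second claim, and sum over $\ell$. As $M\ge3$ and $\varepsilon$ is small, each sum is of the order of its first term. ∎

#### Large dependencies modulo two

**Proposition 6.** *Let $F$ be the generating function of $\Delta_i$ given $\Delta_i\ge2$, and let $k=k_i$. For $0<\sigma\le1$, put $y=\sigma^k$, $u=(1-y)/(1+y)$ and $z=y(1-\sigma)/(1+y)$. Then*

$$\frac{(1+y)^{k+1}}{(1+\sigma y)^k}\cdot\frac{1+F(u)}2\le e^{-k(k-1)z^2/2}.$$

*Proof.* Compare the law of $F$ with the geometric law on $\{2,3,\dots\}$ of the same mean, using the sign-change argument of *Karlin and Novikoff, 1963*. The ratio of the two mass functions is log-concave and tends to zero, so the first is larger exactly on a finite interval. Subtract from the convex function $d\mapsto u^d$ an affine function that makes it nonpositive on this interval and nonnegative outside. Since the masses and means agree, we get

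$$F(u)\le\frac{u^2}{1+(k-1)(1-u)}.$$

Substituting for $u$ gives

$$(1+y)\frac{1+F(u)}2\le1-\frac{ky(1-y)}{1+(2k-1)y}\le1-kz.$$

The last inequality is equivalent to $\sigma-\sigma^{2k}\ge(2k-1)\sigma^k(1-\sigma)$. With $\sigma=e^{-2\omega}$, this is $\sinh((2k-1)\omega)\ge(2k-1)\sinh\omega$, which holds by convexity.

Finally, $(1+\sigma y)/(1+y)=1-z$, and

$$\log(1-kz)-k\log(1-z)=-\sum_{r\ge2}\frac{k^r-k}r\,z^r\le-\frac{k(k-1)}2z^2.\qquad∎$$

**Proposition 7.** *Condition on $S$, on degrees satisfying Proposition 2(a,b), on acyclic owned patterns satisfying (c), and on the appended patterns. Fix $h\ge0$ merged cells. Consider the sublists of $G_j^q$ that have more than $\varepsilon\lambda$ members, sum to zero modulo two, and contain at most $t/4$ core patterns through each fixed cell. Their expected number is at most $C2^{q-j}e^{-cth}$.*

*Proof.* There are $2^{J-j}$ choices for the appended patterns in the sublist. By acyclicity, the parity conditions outside $S$ then determine its owned patterns. By (c), there are $O(\log^4\lambda)$ of these. The core part $Y$ must therefore have a prescribed parity at each core cell, and only $O(\log^4\lambda)$ of these parities are odd. It suffices to bound the expected number of such $Y$ by $C2^{q-J}e^{-cth}$.

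Write $|Y|=\ell=am$. Then $a\ge c$. Also $a\le1-c$, because the complement of $Y$ must cover every cell of degree three whose prescribed parity is even.

Fix $Y$, and let $P_i$ be the probability that the parities are correct in module $i$. The slots used by $Y$ form a uniform $\ell$-subset. Put $k=k_i$ and

$$\sigma=\Big(\frac a{1-a}\Big)^{1/(k+1)},\qquad y=\sigma^k,\qquad u=\frac{|1-y|}{1+y}.$$

Generate the subset by selecting each slot independently with probability $y/(1+y)$, and conditioning on the total being $\ell$. Before this conditioning, cell $v$ has the correct parity with probability at most $(1+u^{d_v})/2$. Given all the parities, the total takes any particular value with probability $O(m^{-1/2})$. This holds because linearly many cells of degree two independently contribute $0$ or $2$, each with probability bounded below. Hence

$$P_i\le Cm^{-1/2}\binom m\ell^{-1}y^{-\ell}(1+y)^m\prod_v\frac{1+u^{d_v}}2.$$

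Stirling's formula gives $\binom m\ell\asymp m^{-1/2}(1+\sigma y)^m(\sigma y)^{-\ell}$. Property (a), Jensen's inequality and the bound $\log(1+u^d)\le u^2$ give

$$\sum_v\log(1+u^{d_v})\le\frac m{k+1}\log(1+F(u))+o(m)u^2.$$

Let $s_i'$ be the number of core cells of module $i$ after merging. Combining these estimates,

$$\binom m\ell^{\frac1{k+1}}P_i\le Cm^{-\frac1{2(k+1)}}\,2^{\frac m{k+1}-s_i'}\bigg[\frac{(1+y)^{k+1}}{(1+\sigma y)^k}\cdot\frac{1+F(u)}2\bigg]^{\frac m{k+1}}e^{o(m)u^2}.$$

The bracket is unchanged by $\sigma\mapsto1/\sigma$, so Proposition 6 applies. Both $u$ and the quantity $z$ of that proposition are of order $|1-2a|$. Multiply over the modules, using $\sum_i1/(k_i+1)=1$, to get

$$\binom m\ell\prod_iP_i\le Cm^{-1/2}\,2^{m-|S|+q}e^{-cm(1-2a)^2}.\tag{7}$$

Summing over $\ell$ proves the case $h=0$.

For general $h$, first suppose that $u\le1/4$ in module 1. A fixed merged cell then has at most $t/4$ selected slots with probability at most $e^{-t/32}$. This replaces a factor of at least $1/2$, so (7) improves by $e^{-cth}$. If instead $u>1/4$, then (7) already contains a factor $e^{-cm}$, which suffices since $th\le\log^3\lambda$. ∎

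#### Independence over the reals

For $0\le j\le\log\lambda$, put $q_j=\lceil t^{1/4}\rceil(j+1)$.

**Proposition 8.** *There is $\delta=\delta(\lambda)\to0$ such that, for $0\le j\le\log\lambda$ and $q=q_j$,*

$$\mathbb P\big(\mathcal G,\ G_j^q\text{ has no small closed sublist},\ G_j\text{ is dependent over }\mathbb R\big)\le\delta^{j+1}.$$

*Proof.* We show that the merged list has full rank, and then undo the mergers one at a time.

(i) There is a constant $\gamma>0$ with the following property on $\mathcal G$. If a weight vector $w$ vanishes on $G_J$ but not on all patterns, then $w\cdot x\ne0$ for at least a fraction $\gamma$ of the patterns $x$.

Suppose otherwise. By conditioning on the other modules, we see that $w$ takes a single value $c_i$ on at least a fraction $1-\gamma$ of module $i$. If $(1-\gamma)^M>\gamma$, then $\sum_ic_i=0$. We may thus subtract these values without changing any $w\cdot x$. For small $\gamma$, the support of $w$ now has at most $\varepsilon\lambda$ cells. Its intersection with $S$ meets no core pattern exactly once. By Proposition 3, this intersection consists of rings along which $w$ alternates in sign. There are no even rings, so $w$ vanishes on $S$. Acyclicity then gives $w=0$, a contradiction.

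(ii) Let $r=\lfloor\gamma q/4\rfloor$, so that $q+r\le J$. Apply Proposition 7 to $G_{q+r}^q$ with $h=0$. Outside an event of probability $C2^{-r}$, the absence of small closed sublists makes this list independent modulo two, and hence over $\mathbb R$. Its rank is then $R-q-r$.

All merged patterns together span dimension $R-q$. By (i), each of the next $q+r-j\ge q/2$ patterns raises the rank with conditional probability at least $\gamma$, until this dimension is reached. After discarding probability $Ce^{-cq}$, we may therefore assume that $G_j^q$ has rank $R-q$. Its space $Y_0$ of real dependencies then has dimension $q-j$.

(iii) Call a dependency *sparse* at a merged pair if it is nonzero on at most $t/4$ of the $t$ core patterns through that pair. Put $h=\lceil(j+1)/2\rceil$. Suppose that a nonzero rational dependency of $G_j^q$ is sparse at $h$ pairs. Scale it to a primitive integer vector and reduce modulo two. The result is either a small closed sublist or a sublist counted by Proposition 7. After discarding probability $C4^qe^{-cth}$, we may assume that no such dependency exists.

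(iv) For this step, condition only on $S$, the merged core, and all patterns outside the core. The splits of the merged cells are then independent. Each is a uniform subset of the $t$ core patterns, of size between $2$ and $t-2$. Reveal them in order, and let $Y_0\supseteq Y_1\supseteq\dots\supseteq Y_q$ be the resulting dependency spaces. Each split imposes one more linear equation.

Call step $n$ *wasted* if $Y_n=Y_{n-1}$ although $Y_{n-1}$ contains a vector that is not sparse at pair $n$. Choose such a vector before the split is revealed. For it to survive, the sum of its entries over the random subset must take a prescribed value. Among $t$ real numbers of which more than $t/4$ are nonzero, at most $C2^t/\sqrt t$ subsets have a given sum (*Erdős, 1945*). So each step is wasted with conditional probability at most $C/\sqrt t$. The probability of $h$ or more wasted steps is at most

$$\binom qh(C/\sqrt t)^h\le(Ct^{-1/4})^h.$$

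Now suppose that $G_j$ is dependent, and take a nonzero rational vector in $Y_q$. By (ii), at least $j+1$ steps fail to lower the dimension. By (iii), the vector is sparse at no more than $h-1$ pairs. Hence at least $j+2-h\ge h$ steps are wasted. The three error probabilities are each at most $o(1)^{j+1}$, uniformly in $j$. ∎

#### Additional patterns in the span

Independence alone does not determine the number of regions. We also need the span to contain $o(\lambda)$ additional patterns, and for this we use the geometry of real lines.

**Proposition 9.** *Let $x,y$ be independent uniform members of a family of $\Lambda$ real vectors, with zeros and repetitions allowed. Let $a$ and $b$ count the nonzero members in $\operatorname{span}(x)$ and $\operatorname{span}(x,y)$. For $s_0>0$, put $V(z)=\min(1,\sqrt{z/s_0})$. Then, for an absolute constant $C$,*

$$\mathbb EV(b)\le C\,\mathbb EV(a)+C\sqrt{\mathbb Eb/\Lambda}.$$

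*Proof.* We first prove that, for all $s,\eta>0$,

$$\mathbb P(s<b\le\eta\Lambda)\le C\,\mathbb E\min(1,a/s)+C\eta.\tag{8}$$

Regard the nonzero vectors as projective points $p$ with multiplicities $w_p$. Call $p$ *heavy* if $w_p>s/16$, and *light* otherwise. Then $\mathbb P(x\text{ is heavy})\le16\,\mathbb E\min(1,a/s)$. If $b>s$ and neither $x$ nor $y$ is heavy, they span a projective line of weight $b$.

The lines through a given light $x$ are disjoint away from $x$. Hence the lines with at least half their weight on heavy points contribute at most $2\,\mathbb P(y\text{ is heavy})$.

Among the remaining lines, consider the $n$ whose weight is in $(s',2s']$, where $s'\ge s$. Let $n_p$ be the number of them through $p$. Then $\sum_{p\text{ light}}w_pn_p\ge ns'/2$. Put $d=ns'/(8\Lambda)$. The points with $n_p\le d$ contribute at most $ns'/8$ to this sum.

Any $r$ points satisfy $\sum n_p\le n+\binom r2$. So fewer than $\sqrt n$ points have $n_p>2\sqrt n$, and their values of $n_p$ sum to at most $2n$. The light ones among them also contribute at most $ns'/8$.

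For $r\ge2$, the number of points on at least $r$ of $n$ real lines is $O(n^2/r^3+n/r)$ (*Szemerédi and Trotter, 1983*). This holds in every dimension, by generic projection to a plane. If $d\ge2$, it gives $\sum_{d<n_p\le2\sqrt n}n_p^2\le Cn^2/d$. By Cauchy–Schwarz,

$$(ns'/4)^2\le\frac{Cn^2}d\sum_{p\text{ light}}w_p^2.$$

Including the case $d<2$, the probability that $x,y$ span one of the $n$ lines is at most

$$\frac{4ns'^2}{\Lambda^2}=\frac{32ds'}\Lambda\le\frac C{\Lambda s'}\sum_{p\text{ light}}w_p^2+\frac{64s'}\Lambda\le\frac{Cs}{s'}\,\mathbb E\min(1,a/s)+\frac{64s'}\Lambda.$$

Summing over $s'=s,2s,4s,\dots$ up to $\eta\Lambda$ proves (8).

Now $\mathbb EV(b)=\int_0^1\mathbb P(b>s_0u^2)\,du$, and $\int_0^1\min(1,a/(s_0u^2))\,du\le2V(a)$. Markov's inequality gives $\mathbb P(b>\eta\Lambda)\le\mathbb Eb/(\eta\Lambda)$. Take $\eta=\sqrt{\mathbb Eb/\Lambda}$, the case $\mathbb Eb=0$ being trivial. ∎

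**Proposition 10.** *Conditionally on $\mathcal G$, with high probability $G_0$ is a basis and the span of $G_1$ contains at most $\lambda^{0.6}$ patterns outside $G_1$.*

*Proof.* All probabilities here are conditional on $\mathcal G$. Propositions 5 and 8 give

$$\mathbb P(G_j\text{ is dependent})\le C(\delta^{j+1}+1/\lambda),\qquad0\le j\le\log\lambda.\tag{9}$$

The case $j=0$ is the first claim.

Let $\bar G_j$ be the set of patterns in the span of $G_j$. Put $X_j=|\bar G_j\setminus G_j|$ and $a_j=|\bar G_j|-|\bar G_{j+1}|$. Let $L=\lfloor c_0\log\lambda\rfloor$, with $c_0>0$ small.

We first bound $X_L$. Take $q=q_{L-1}$, and let $\mathcal E$ be the event that $G_L^q$ has no small closed sublist. Then

$$\mathbb E[X_L;\mathcal E]=\Lambda\,\mathbb P(\mathcal E,\ x_{L-1}\in\bar G_L\setminus G_L).$$

On the event on the right, $G_{L-1}$ is dependent, and there are three possibilities.

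- The list $G_{L-1}^q$ has no small closed sublist. By Proposition 8, this has probability $O(\delta^L)=o(1/\Lambda)$.
- It has a small closed sublist containing $x_{L-1}$ and having at least four members. By Proposition 5, this has probability $O(\lambda^{3-2M})=O(1/\Lambda)$.
- It has one containing $x_{L-1}$ and having two or three members. These members coincide after merging, so $x_{L-1}$ arises from a pattern of $G_L$ by exchanging the two cells of a merged pair. The expected number of such patterns is $O(qt)$.

Thus $\mathbb E[X_L;\mathcal E]=O(\log^2\lambda)$. Since $\mathbb P(\mathcal E^c)=O(1/\lambda)$, we get $\mathbb P(X_L>\lambda^{1/4})=O(\lambda^{-1/5})$.

Take $s_0=\sqrt\lambda$ and $v_j=\mathbb EV(a_j)$. As $a_L\le X_L+1$, we have $v_L=O(\lambda^{-1/8})$. For $1\le j<L$, apply Proposition 9 to the patterns modulo the span of $G_{j+2}$, with $x=x_{j+1}$ and $y=x_j$. Here $a=a_{j+1}$ and $a_j\le b\le|\bar G_j|$. Moreover, $\mathbb E|\bar G_j|/\Lambda=\mathbb P(x_{j-1}\in\bar G_j)$ is bounded by (9) at index $j-1$. Averaging over $G_{j+2}$ gives

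$$v_j\le C\big(v_{j+1}+\delta^{j/2}+\lambda^{-1/2}\big),$$

with $C$ independent of $c_0$. Iterating,

$$\sum_{j=1}^{L-1}v_j\le O\big(L^2C^L\lambda^{-1/8}\big)+\sum_{j\ge1}jC^j\delta^{j/2}=o(1)$$

when $c_0$ is small enough. So with high probability all these $a_j$ are at most $\sqrt\lambda$. Then $X_1\le X_L+L\sqrt\lambda\le\lambda^{0.6}$. ∎

## Appendix 3

### Counting bases and dichotomies

This Appendix proves Theorem 1. We first count bases, then express the repertoire as a weighted count of independent sets, and finally evaluate the weights.

#### The number of bases

We begin by converting probabilities into counts. Let $j\in\{0,1\}$. On $\mathcal G$, the 2-core of $G_j$ consists of $K$, the appended patterns, and the patterns owned by cells reachable from the appended patterns. It has $\nu+O(\lambda^{0.6})$ members, and its set of cells lies in the window.

Suppose that the members of $G_j$ form a given independent set $I$ of size $R-j$. The ordered list of appended patterns lies in the 2-core of $I$, so there are at most $(1+o(1))\nu^{J-j}$ choices for it. Peeling the remaining patterns determines $S$, the owners, and $K$ up to order. These configurations have total weight one. Proposition 1 gives $Z_J\sim Z_0(\nu/\Lambda)^J$. Therefore, for every nonnegative function $\phi$ on independent sets,

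$$\sum_{|I|=R-j}\phi(I)\ge(1-o(1))\,Z_0\Big(\frac\nu\Lambda\Big)^j\,\mathbb E\big[\phi(G_j);\ \mathcal G,\ G_j\text{ independent}\big].\tag{10}$$

**Proposition 11.** *We have $\mathcal B\sim p_*Z_0$. All but a fraction $o(1)$ of the bases come from admissible configurations of deficit zero in which $K$ spans every pattern contained in $S$.*

*Proof.* Let $\mathcal W$ be the set of bases whose 2-core has its set of cells in the window. Peel such a basis, deleting with each pattern one cell that it alone covers. By the dimension formula, each step leaves a basis for the patterns on the remaining cells. We obtain an acyclic configuration of deficit zero in which $K$ spans all patterns contained in $S$.

This configuration has no even ring. Alternating weights $\pm1$ on such a ring would vanish on $K$, and hence on all patterns in $S$. They would then be constant on the core cells of each module. All core cells of some module would have degree two, contradicting $m/s_i=k_i+1+o(1)$.

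Thus $|\mathcal W|\le(p_*+o(1))Z_0$ by Proposition 4. The matching lower bound follows from (10) with $j=0$ and Proposition 10.

It remains to show that $\mathcal W$ contains almost all bases. Suppose that $B\in\mathcal W$ lies in the inner window and satisfies Proposition 2(c,d). The 2-core of any basis $B-e+f$ contains all but $\log^2\lambda$ members of $K$. It is contained in the union of $K$, the pattern $f$, and the patterns owned by cells reachable from $f$. So $B-e+f\in\mathcal W$. By Propositions 1 and 2, the set $\partial\mathcal W$ of bases in $\mathcal W$ that can leave it in one exchange has size $O(Z_0\lambda^{-2})$.

Consider the walk that deletes a uniform element of a basis and then moves to a uniform basis containing the remainder. For every matroid of rank $R$, this walk is reversible for the uniform measure and has spectral gap at least $1/R$ (*Anari et al., 2019*, Theorem 1.1 and Section 1.1). The Poincaré inequality for the indicator of $\mathcal W$ gives

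$$\frac{|\mathcal W|}{\mathcal B}\Big(1-\frac{|\mathcal W|}{\mathcal B}\Big)\le R\,\frac{|\partial\mathcal W|}{\mathcal B}.$$

Hence $1-|\mathcal W|/\mathcal B=O(1/\lambda)$. ∎

#### From regions to independent sets

A *circuit* is a minimal dependent set of patterns. Order all the patterns. An independent set $I$ is *unbroken* if no pattern $f\notin I$ in its span is the first element of the unique circuit in $I+f$. These are the sets containing no broken circuit.

By the theorems of Whitney and Zaslavsky, the number of unbroken sets equals the number of regions $\mathcal N$, for every order (*Stanley, 2007*, Theorems 2.5 and 4.12). Adding or removing the first pattern pairs these sets off. So exactly half of them avoid the first pattern, and those have size less than $R$.

Let $\omega(I)$ be the probability that $I$ is unbroken in a uniformly random order. Call $I$ *thin* if its span contains at most $\Lambda/\sqrt\lambda$ patterns.

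**Proposition 12.** *With the sum taken over thin independent sets of size $R-1$,*

$$\mathcal N=2\sum_I\omega(I)+O\big(\mathcal B\sqrt\lambda/\Lambda\big).$$

*Proof.* Let $n_r$ count the independent sets of size $r$. A function $w\cdot x$ that is not identically zero on patterns is either constant or takes two different values whenever the cell in some fixed module is varied. It is therefore nonzero on at least $\Lambda/(\kappa\lambda)$ patterns. Double counting gives $n_r\Lambda/(\kappa\lambda)\le Rn_{r+1}$ for $r<R$. Since $M\ge3$,

$$\sum_{r<R}n_r=O(\mathcal B/\lambda).\tag{11}$$

Now $\mathcal N/2$ is the sum, over independent sets $I$ of size less than $R$, of the probability that $I$ is unbroken and avoids the first pattern. We make three reductions.

- Dropping the avoidance condition changes each term by at most $R/\Lambda$.
- An unbroken set contains the first pattern of its span. So $\omega(I)\le R\sqrt\lambda/\Lambda$ when $I$ is not thin.
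- A thin set has at least $\Lambda/2$ independent extensions. So there are at most $2Rn_{r+1}/\Lambda$ thin sets of each size $r\le R-2$.

By (11), each reduction costs $O(\mathcal B\sqrt\lambda/\Lambda)$. ∎

Circuits are closed, and a closed list with two or three members consists of equal patterns. Hence every circuit has at least four members.

**Proposition 13.** *Let $M=3$, and let $I$ be an independent set whose clusters share no cells. In a uniformly random order, the probability that no $f\notin I$ comes first in a four-element circuit of $I+f$ is $\Psi(I)$.*

*Proof.* In each module, the four patterns of a circuit either share one cell or split into two pairs. The coefficients of the dependency are opposite within each pair. At least two of the three possible pairings occur, because the patterns are distinct. All three cannot occur, because the coefficients would then vanish. As there are three modules, one of the two pairings occurs in exactly one module. So the circuit consists of two twins with the same tips.

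Consequently, the four-element circuits in question are exactly the following. Take a twin in $I$, another pattern $e\in I$ through one of its tips, and the pattern $e^*$ obtained from $e$ by exchanging the tips. The patterns $e^*$ are distinct and, by independence, lie outside $I$.

Generate the order using independent uniform times in $[0,1]$. Let $z$ be the earlier time of a twin. Given $z$, each $e^*$ independently avoids being first with probability

$$\theta=1-\int_0^z(1-u)\,du=\frac{1+(1-z)^2}2.$$

This $\theta$ is uniform on $[1/2,1]$, and different clusters use independent times. The probability is therefore $\Psi(I)$. ∎

#### Proof of Theorem 1

Let $\Sigma$ be the sum in Proposition 12. We show that $\Sigma\sim\Gamma\nu\mathcal B/\Lambda$.

(i) *Upper bound.* A thin set of size $R-1$ extends to a basis in $(1-o(1))\Lambda$ ways. Thus

$$\Sigma=\frac{1+o(1)}\Lambda\sum_B\ \sum_{e\in B:\ B-e\text{ thin}}\omega(B-e).$$

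By Proposition 11, the bases outside $\mathcal W$ contribute $o(\lambda\mathcal B)$ to the double sum. For $B\in\mathcal W$, the core $K$ spans a positive fraction of all patterns. So $B-e$ can be thin only if $e\in K$, which leaves $(1+o(1))\nu$ choices.

For $M\ge4$, use $\omega\le1=\Psi$. For $M=3$, Proposition 4 shows that all but $o(\mathcal B)$ of these bases have clusters that share no cells and have total size $o(\lambda)$. If $e$ is outside the clusters, Proposition 13 gives $\omega(B-e)\le\Psi(B)$. In both cases, Proposition 4 at deficit zero yields

$$\Sigma\le(1+o(1))\,\frac\nu\Lambda Z_0p_*\Gamma.$$

(ii) *Lower bound.* Condition on $\mathcal G$. By Proposition 10, with high probability $G_1$ is independent and thin, and its span contains at most $\lambda^{0.6}$ additional patterns.

Apply Proposition 5 with $j=q=0$, and multiply by $\Lambda$. The expected number of patterns $f$ that complete a small circuit with at least $\ell_0$ members is $O(\lambda^{M+\ell_0-1-M\ell_0/2})$. This tends to zero for $M\ge4$ and $\ell_0=4$, and also for $M=3$ and $\ell_0=5$. So with high probability there are no small circuits, except for those with four members when $M=3$.

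A pattern whose circuit is not small comes first in it with probability at most $1/(\varepsilon\lambda)$. All such patterns together lower $\omega(G_1)$ by $O(\lambda^{-0.4})$.

For $M=3$, an appended pattern creates a twin with probability $O(1/\lambda)$, and the number of tips is bounded in probability. So with high probability $G_1$ has the same clusters as $G_J$. By Proposition 13, for every $M\ge3$ we have

$$\omega(G_1)\ge\Psi(G_J)-o(1)$$

with high probability. Apply (10) with $j=1$, taking $\phi=\omega$ on thin sets and $\phi=0$ elsewhere. Proposition 4 gives

$$\Sigma\ge(1-o(1))\,\frac\nu\Lambda Z_0p_*\Gamma.$$

The two bounds agree. Propositions 11 and 12 now give

$$\mathcal N\sim\frac{2\Gamma\nu}\Lambda\,\mathcal B\sim\frac{2\Gamma\nu}\Lambda\,p_*Z_0.$$

Substituting $Z_0$ from Proposition 1 and $p_*$ from Proposition 4 yields (4). ∎
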